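# Linearity of Bayesian Interpolators for Lévy-Driven Continuous-Time ARMA Processes of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—Amini, Thévenaz, Ward, and Unser determined when the Bayesian interpolator of a first-order autoregressive process with symmetric innovation is linear, and left higher orders open. We give the classification for continuous-time ARMA processes of every order $n$, stationary or started at rest, observed at $n+2$ or more consecutive integers. The innovation need not be symmetric. We assume a moment of order $1-1/n$ when $n\ge2$ and a logarithmic moment when $n=1$, except that Lévy processes need a finite mean. Apart from Gaussian and Lévy processes, the interpolator is linear exactly when the innovation is stable, the poles are simple and all alias to one discrete pole, and a sign condition holds. For every other pole configuration, a non-Gaussian innovation makes the interpolator nonlinear at all but finitely many points outside the two end intervals. If $n\ge2$ and there is no aliasing, it is nonlinear at every non-sample point farther than $n$ from the ends. For $n=1$, we also characterize linearity at a single point, which leads to semistable laws.**

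***Index Terms*—Aliasing, Bayesian Estimator, Continuous-Time ARMA Process, Exponential Spline, Interpolation, Stable Innovation.**

## I. Introduction

Continuous-time autoregressive moving-average (ARMA) processes are obtained by passing white noise, called the innovation, through a rational filter. Lévy innovations allow such models to describe impulsive and heavy-tailed signals [2], [3]. When the innovation is Gaussian, the posterior mean of the signal given its samples is a spline that depends linearly on the data. It is useful to know when this remains true for other innovations, since the posterior mean is otherwise hard to compute.

Amini, Thévenaz, Ward, and Unser [1] studied this question for the AR(1) equation $s'+\kappa s=w$ with symmetric $w$. They proved that the interpolator is linear for stable innovations, and for all integrable innovations when $\kappa=0$. They also proved that no other symmetric integrable innovation gives linearity at all points. They point out that their tools do not reach AR($n$) processes. The case $\kappa=0$ is the harness property of Lévy processes, which does not require symmetry [4]; see also [5].

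The regression of one symmetric stable variable on another is linear, with a normalized covariation as its coefficient [6, Ch. 4]; see [7] for recent work. Linearity can fail for skewed laws [8]. It can also fail with several regressors, where a criterion in terms of the spectral measure is available [9].

In discrete time, Cambanis and Fakhre-Zakeri studied the linearity of backward prediction. It leads to semistable laws for heavy-tailed AR(1) sequences [10], and to Gaussian laws for AR sequences of finite variance [11]. Characterizations of Lévy processes through stochastic integrals are surveyed in [12]. To our knowledge, these works do not provide a classification of linear interpolators beyond order one.

### A. Scope

We observe an ARMA process $s$, without noise, at the integers $0,\dots,m$, and study

$$\hat s(x)=\mathbb E\{s(x)\mid s(0),\dots,s(m)\},\qquad 0\le x\le m .$$

The filter may have zeros, repeated poles, and complex poles, and it need not be causal. The innovation may be skewed and may have no mean.

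### B. Contribution

We extend the classification of [1] to every order. It includes a linear regime that exists in each order, in which sampling merges all the poles into one. For all other filters we prove more than the failure of linearity somewhere: non-Gaussian innovations make it fail outside a finite set, away from the end intervals. In order one, we remove both the symmetry and the first moment from the converse theorem of [1], and we replace linearity at all points by linearity at one point.

The proofs use the Lévy measure of the samples in place of their characteristic function. A jump of the innovation moves the sample vector in a direction that depends on the time of the jump. Linearity on a whole sampling interval is possible only if this direction is constant within the interval.

### C. Outline

Section II describes the model and Section III states the three theorems. Sections IV and V contain the spline estimates and a criterion for linearity. The theorems are proved in Section VI. Section VII gives examples, and Section VIII concludes.

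## II. ARMA Model

Let $P$ and $Q\ne0$ be coprime real polynomials, with $P$ monic and $n=\deg P>\deg Q$. The process satisfies

$$P(\mathrm D)s=Q(\mathrm D)w .$$

AR($n$) processes correspond to constant $Q$. The zeros of $P$ are called poles.

### A. Shaping Operator

Let $\mathcal N$ be the $n$-dimensional space of real solutions of $P(\mathrm D)\phi=0$, and put

$$\rho(t)=\sum_{p}\operatorname*{Res}_{z=p}\frac{Q(z)\mathrm e^{zt}}{P(z)},\qquad t\in\mathbb R .$$

Because $P$ and $Q$ are coprime, $\rho$ and its derivatives span $\mathcal N$. We define $s(x)=\langle g_x,w\rangle$ in either of two settings.

- **Stationary setting.** No pole lies on the imaginary axis. Write $\rho=\rho_-+\rho_+$ according to the sign of the real parts of the poles, and let
$$g_x(u)=\rho(x-u)\mathbb 1_{u<x}-\rho_+(x-u).\tag{1}$$
- **Start at rest.** The poles are arbitrary. Put $\rho_-=\rho$ and $\rho_+=0$. Define $g_x(u)$ by (1) for $u>0$, and by $0$ otherwise.

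All results hold in both settings. The model is *causal* if $\rho_+=0$. The choice $P(z)=z$, started at rest, gives a Lévy process.

We call the filter *resonant* if its poles are simple and $\mathrm e^p$ has the same value $\lambda$ for every pole $p$. Then $\lambda$ is real and $\rho(t+1)=\lambda\rho(t)$. Every first-order filter is resonant.

We call the filter *alias-free* if distinct poles have distinct values of $\mathrm e^p$. This holds whenever all poles satisfy $|\Im p|<\pi$. An alias-free filter of order $n\ge2$ is never resonant.

### B. Innovation Process

The innovation is a Lévy white noise with exponent

$$f(\omega)=\mathrm j\gamma\omega-\tfrac12\sigma^2\omega^2+\int\big(\mathrm e^{\mathrm j\omega y}-1-\mathrm j\omega y\mathbb 1_{|y|\le1}\big)\nu(\mathrm dy).$$

It is *Gaussian* if $\nu=0$. It is *$\alpha$-stable*, with $0<\alpha<2$, if $\sigma=0$ and

$$\nu(\mathrm dy)=(c_+\mathbb 1_{y>0}+c_-\mathbb 1_{y<0})|y|^{-1-\alpha}\mathrm dy\neq0 .\tag{2}$$

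Throughout the paper we assume that

$$\int_{|y|>1}\mu(y)\,\nu(\mathrm dy)<\infty,\qquad 
\mu(y)=\begin{cases}|y|^{1-1/n},&n\ge2,\\ \log|y|,&n=1,\ P(0)\ne0,\\ |y|,&P(z)=z.\end{cases}\tag{3}$$

The kernels $g_x$ are bounded and decay exponentially, so (3) ensures that $s(x)$ is defined. Every innovation with a finite mean satisfies (3). The logarithmic condition is the one needed for a stationary AR(1) process to exist [13, Sec. 17]. For $n\ge2$, a stable innovation satisfies (3) exactly when $\alpha>1-1/n$.

### C. Discrete Samples

Let $m\ge1$ and write

$$s[k]=s(k),\qquad Y=(s[0],\dots,s[m]),\qquad G=(g_0,\dots,g_m).$$

The intervals $I_k=(k-1,k)$ are called *cells*. We define $\hat s(x)$ as the mean of the conditional law of $s(x)$ given $Y$. Lemma 3 shows that it exists under (3).

The interpolator is *linear at $x$* if $\hat s(x)=b+a\cdot Y$ almost surely, for some deterministic $a\in\mathbb R^{m+1}$ and $b\in\mathbb R$. The constant $b$ accounts for drift and skewness. It vanishes if $w$ and $-w$ have the same law.

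## III. Main Results

Write $v^{\langle\alpha-1\rangle}=\operatorname{sgn}(v)|v|^{\alpha-1}$, with value $0$ at $v=0$. For a resonant filter, let $\beta=\rho\,\mathbb 1_{(0,1)}$ and

$$K_\alpha(x)=\frac{\int\beta(t+x)\,\beta(t)^{\langle\alpha-1\rangle}\,\mathrm dt}{\int|\beta(t)|^\alpha\,\mathrm dt}.\tag{4}$$

This kernel vanishes for $|x|\ge1$.

**Theorem 1.** *Assume (3) and $m\ge n+1$. The Bayesian interpolator is linear at every point of $[0,m]$ if and only if at least one of the following holds.*

*(i) The innovation is Gaussian.*

*(ii) $P(z)=z$, so that $s$ is a Lévy process.*

*(iii) The filter is resonant, the innovation is $\alpha$-stable, and either $\nu$ is symmetric or $\rho$ does not change sign on $(0,1)$.*

*In case (iii), there is a deterministic function $b$ such that*

$$\hat s(x)=b(x)+\sum_{k=0}^m s[k]\,K_\alpha(x-k).\tag{5}$$

For $\rho(t)=\mathrm e^{-\kappa t}$, the kernel (4) is the exponential spline of [1]. For symmetric innovations with $\alpha>1$, the sufficiency of (iii) can also be deduced from bivariate stable regression [6]. The main point of Theorem 1 is that the list is complete.

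The next theorem describes how widely linearity fails without resonance.

**Theorem 2.** *Assume (3) and $m\ge n+1$, and let the filter be nonresonant.*

*(i) There is a finite set $\mathcal E$, independent of the innovation, such that for every non-Gaussian innovation the interpolator is nonlinear at each point of $(1,m-1)\setminus\mathcal E$.*

*(ii) If the filter is also alias-free and the innovation is non-Gaussian, then the interpolator is nonlinear at every non-integer point of $(n,m-n)$.*

For example, if $n\ge2$ and the poles are real, then linearity at one non-integer point of $(n,m-n)$ characterizes the Gaussian innovation. In order one, the effect of a single point depends on whether it is rational.

**Theorem 3.** *Let $P(z)=z+\kappa$ with $\kappa\ne0$, and let the innovation be non-Gaussian with $\int_{|y|>1}\log|y|\,\nu(\mathrm dy)<\infty$. Let $x\in(0,m)$ have fractional part $r\ne0$. The interpolator is linear at $x$ if and only if $\sigma=0$ and, for some $\alpha\in(0,2)$,*

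$$\nu(\mathrm e^{\kappa t}E)=\mathrm e^{-\alpha\kappa t}\,\nu(E)\quad\text{for all Borel sets }E\text{ and all }t\in\mathbb Z+r\mathbb Z .\tag{6}$$

*In that case, (5) holds at $x$. If $r$ is irrational, the condition says exactly that the innovation is stable.*

For rational $r$, condition (6) describes semistable laws, which also appear in the backward-prediction problem of [10].

**Remark 1.** *In higher orders, a power moment cannot be avoided in general. For odd $n\ge3$ and $0<\alpha\le1-1/(n-1)$, Appendix B gives an $\alpha$-stable AR($n$) process whose posterior mean is infinite.*

## IV. Preliminaries

We first localize the samples with exponential B-splines, as in [3]. Because of aliasing, we need the shortest possible difference filter. For each value $\lambda$ taken by $\mathrm e^p$, let $n_\lambda$ be the largest multiplicity of a pole with $\mathrm e^p=\lambda$. Define the real polynomial

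$$\Delta(z)=\prod_\lambda(z-\lambda)^{n_\lambda}=\sum_{i=0}^dc_iz^{d-i}.$$

Then $1\le d\le n$. We have $d=1$ exactly for resonant filters, and $d=n$ for alias-free filters.

**Lemma 1.** *For $d\le k\le m$, the function $B_k=\sum_{i=0}^dc_ig_{k-i}$ vanishes outside $[k-d,k]$. On a cell $I_k\subset[0,m]$, those of $B_k,\dots,B_{k+d-1}$ that are defined are linearly independent functions of the form $\phi(-u)$ with $\phi\in\mathcal N$.*

*Proof.* Let $\mathrm S\phi=\phi(\cdot+1)$, and let $C$ be a polynomial. Since the derivatives of $\rho$ span $\mathcal N$, we have $C(\mathrm S)\rho=0$ if and only if $C(\mathrm S)$ annihilates $\mathcal N$. This means that $C(\mathrm e^z)$ vanishes at each pole to at least its multiplicity, that is, $\Delta$ divides $C$. Hence $\sum_ic_i\phi(\cdot-i)=0$ for all $\phi\in\mathcal N$, and any $d$ consecutive integer translates of $\rho$ are independent.

The $\rho_+$ terms in $B_k$ therefore cancel, and almost everywhere

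$$B_k(u)=\sum_{i=0}^dc_i\,\rho(k-i-u)\mathbb 1_{u<k-i}.$$

This vanishes for $u>k$ and for $u<k-d$. On $I_k$ and for $0\le\ell<d$, we get $B_{k+\ell}(u)=\sum_{i\le\ell}c_i\rho(k+\ell-i-u)$. As $c_0=1$, this is an invertible triangular transform of $d$ consecutive translates. They remain independent on $I_k$ by analyticity. ∎

The next estimate replaces the first-moment assumption. It is proved in Appendix A. We write $\|\cdot\|$ for the supremum norm on $[0,1]$.

**Lemma 2.** *(i) There is a constant $C$ such that, for all nonconstant $\phi\in\mathcal N$, all $y\ne0$, and all $c\in\mathbb R$,*

$$\operatorname{Leb}\{t\in[0,1]:|y\phi(t)-c|\le1\}\le C\min\{1,(|y|\,\|\phi'\|)^{-1/n}\}.$$

*(ii) If $h$ is a finite linear combination of the kernels $g_x$, $0\le x\le m$, then*

$$\sup_{z\in\mathbb R^{m+1}}\iint_{|y|>1}|h(u)y|\,\mathbb 1_{|yG(u)-z|\le1}\,\nu(\mathrm dy)\,\mathrm du<\infty .$$

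## V. Bayesian Interpolation

Fix $x\in[0,m]$ and $a\in\mathbb R^{m+1}$. The residual $Z=s(x)-a\cdot Y$ has kernel $h=g_x-a\cdot G$. Set

$$M_h(\varphi)=\iint h(u)\,y\,\varphi(yG(u))\,\nu(\mathrm dy)\,\mathrm du .\tag{7}$$

By Lemma 2 and the boundedness of $G$, this defines a signed Radon measure on $\mathbb R^{m+1}\setminus\{0\}$. If $M_h=0$, then dominated convergence shows that (7) vanishes for every Borel $\varphi$ with $\varphi(0)=0$ for which the integral converges absolutely. We use this extension freely.

**Lemma 3.** *The posterior mean $\hat s(x)$ exists almost surely. It equals $b+a\cdot Y$ for some constant $b$ if and only if*

$$\sigma^2\int h(u)G(u)\,\mathrm du=0\qquad\text{and}\qquad M_h=0 .\tag{8}$$

With a finite mean, criteria of this kind follow by differentiating the characteristic function; compare [1], [9]. We use instead a Stein-type identity for infinitely divisible laws (see [14]), together with Lemma 2.

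*Proof.* By the Lévy–Itô decomposition, $Z$ is the sum of a constant, a Wiener integral, a compensated sum of small jumps, and $\sum_{|y_i|>1}h(u_i)y_i$. Here $(u_i,y_i)$ is a Poisson process of intensity $\mathrm du\,\nu(\mathrm dy)$. The first three terms are square-integrable.

Adding a point $(u,y)$ changes $Y$ to $Y+yG(u)$. For $\varphi\in C_c^\infty(\mathbb R^{m+1})$, the Mecke formula [15, Thm. 4.1] therefore gives

$$\mathbb E\sum_{|y_i|>1}|h(u_i)y_i\,\varphi(Y)|=\mathbb E\iint_{|y|>1}|h(u)y\,\varphi(Y+yG(u))|\,\nu(\mathrm dy)\,\mathrm du .$$

The right side is finite by Lemma 2. Thus $\mathbb E|Z\varphi(Y)|<\infty$, and the case $a=0$ proves that $\hat s(x)$ exists.

Apply Gaussian integration by parts to the Wiener integral. Apply the Mecke formula to the jumps with $|y|>\epsilon$, and let $\epsilon\to0$, using the $L^2$ convergence of the compensated small jumps. This yields $\mathbb E\{Z\varphi(Y)\}=\mathbb E\{\mathcal A\varphi(Y)\}$, where

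$$\mathcal A\varphi(z)=\int h(u)\Big[\gamma\varphi(z)+\sigma^2G(u)\cdot\nabla\varphi(z)+\int y\big(\varphi(z+yG(u))-\varphi(z)\mathbb 1_{|y|\le1}\big)\nu(\mathrm dy)\Big]\mathrm du .$$

The operator $\mathcal A$ commutes with translations. By Lemma 2,

$$\sup|\mathcal A\varphi|\le C(\sup|\varphi|+\sup|\nabla\varphi|),$$

where $C$ depends on $\varphi$ only through the diameter of its support. Applying this bound to $\varphi(\cdot+v)-\varphi$ shows that $\mathcal A\varphi$ is also continuous.

Suppose that $\mathbb E\{Z\mid Y\}=b$. Then $F=\mathcal A\varphi-b\varphi$ satisfies $\mathbb EF(z+Y)=0$ for all $z$. Hence $F*p=0$, where $p$ is the density of the sum of $-Y$ and an independent standard Gaussian vector. This law is infinitely divisible, so $\hat p$ has no zeros. Wiener's Tauberian theorem [16, Ch. 9] says that a bounded function annihilated by convolution with such an $L^1$ function is zero almost everywhere. By continuity, $\mathcal A\varphi(0)=b\varphi(0)$.

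Whenever $\varphi(0)=0$, we have

$$\mathcal A\varphi(0)=\sigma^2\nabla\varphi(0)\cdot\int hG+M_h(\varphi),\tag{9}$$

with absolutely convergent integrals. Test functions supported away from $0$ give $M_h=0$. The remaining test functions then give the first condition in (8).

Conversely, (8) and (9) show that $\mathcal A\varphi(0)=0$ whenever $\varphi(0)=0$. Thus $\mathcal A\varphi(0)=b\varphi(0)$ for a constant $b$. By translation, $\mathcal A\varphi=b\varphi$. Therefore $\mathbb E\{(Z-b)\varphi(Y)\}=0$ for all $\varphi$, which means that $\mathbb E\{Z\mid Y\}=b$. ∎

For resonant filters the criterion becomes one-dimensional. Let $\mathcal F$ be the space of continuous functions on $\mathbb R\setminus\{0\}$ spanned by $v\mapsto\sigma^2v$ and by

$$\Phi_\varphi(v)=\int y\,\varphi(yv)\,\nu(\mathrm dy),\qquad\varphi\in C_c(\mathbb R\setminus\{0\}).$$

For $\Phi\in\mathcal F$, we have $\Phi\circ\rho\in L^1(0,1)$. This follows from Lemma 2(i), and is trivial when $\rho$ is constant. We call a bounded function $q$ on $(0,1)$ *null* if

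$$\int_0^1q(t)\,\Phi(\rho(t))\,\mathrm dt=0\qquad\text{for all }\Phi\in\mathcal F .$$

**Lemma 4.** *Let the model be resonant and causal, and let $x=k-1+r\in I_k\subset[0,m]$. For real $A$ and $A'$, put*

$$q_1(t)=\rho(t+r-1)\mathbb 1_{t>1-r}-A\rho(t),\qquad q_0(t)=\rho(t+r)-A'\rho(t).$$

*(i) If the interpolator is linear at $x$, then $q_1$ is null for some $A$.*

*(ii) If $q_0$ and $q_1$ are null, then $\hat s(x)=b+(A'-\lambda A)\,s[k-1]+A\,s[k]$ for some constant $b$.*

*Proof.* On each cell $I_i$, $i\in\mathbb Z$, resonance gives $G(i-t)=\rho(t)v_i$ with a fixed vector $v_i$. Moreover, $g_k-\lambda g_{k-1}=\rho(k-\cdot)\mathbb 1_{I_k}$ almost everywhere.

(i) On $I_k$, we have $h(k-t)=q_1(t)$ with $A=a\cdot v_k$. Apply the linear form $z_k-\lambda z_{k-1}$ to the first condition in (8), and test the second with $\varphi(z_k-\lambda z_{k-1})$. The resulting identities say that $q_1$ is null.

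(ii) Take $h=g_x-A'g_{k-1}-A(g_k-\lambda g_{k-1})$. For $0<t<1$, the value $h(i-t)$ is $0$ if $i>k$, is $q_1(t)$ if $i=k$, and is $\lambda^{k-1-i}q_0(t)$ if $i<k$. Cells with $i\le0$ are absent for a process started at rest. Every cell thus contributes zero to both expressions in (8). ∎

A noncausal resonant model has $\rho_+=\rho$, since all its poles have the same real part. The process $s(m-\cdot)$ is then causal, with $\rho(t)$ replaced by $-\rho(-t)=-\lambda^{-1}\rho(1-t)$ and with an innovation of the same law. This replacement preserves the sign condition of Theorem 1 and condition (6), and it changes $K_\alpha(x)$ to $K_\alpha(-x)$. We may therefore assume causality whenever the filter is resonant.

## VI. Proofs

### A. Proof of Theorem 1

*Sufficiency.* Case (i) is Gaussian regression. In case (ii), $\rho$ is constant and Lemma 4 applies with $A=r$ and $A'=1$.

In case (iii), formula (2) gives $\Phi(v)=|v|^{\alpha-1}\Phi(\operatorname{sgn}v)$ for $\Phi\in\mathcal F$. If $\nu$ is symmetric, then $\Phi$ is also odd. Under either alternative in (iii), the functions $\Phi\circ\rho$ on $(0,1)$ are therefore exactly the multiples of $\rho^{\langle\alpha-1\rangle}$. In particular, this function is integrable. Hence $q_1$ and $q_0$ are null for

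$$A=K_\alpha(r-1),\qquad A'=\frac{\int_0^1\rho(t+r)\rho(t)^{\langle\alpha-1\rangle}\mathrm dt}{\int_0^1|\rho(t)|^\alpha\,\mathrm dt}=K_\alpha(r)+\lambda K_\alpha(r-1).\tag{10}$$

The last equality follows by splitting the integral at $1-r$. Lemma 4 now gives (5).

*Necessity.* Suppose that the interpolator is linear everywhere, that $\nu\ne0$, and that $P(z)\ne z$. A nonresonant filter has $n\ge2$, so that $m\ge3$. It is then excluded by Theorem 2(i), which is proved independently below. Thus the filter is resonant and $\rho$ is nonconstant. Put

$$J=\{\rho(t):0<t<1\}\setminus\{0\}.$$

**Claim 1.** *The restrictions to $J$ of the functions in $\mathcal F$ form a space of dimension at most one.*

*Proof.* Write $\tau=1-r$. By Lemma 4(i), there are numbers $A(\tau)$ such that

$$\int_\tau^1\rho(t-\tau)\Phi(\rho(t))\,\mathrm dt=A(\tau)\int_0^1\rho(t)\Phi(\rho(t))\,\mathrm dt$$

for all $0<\tau<1$ and all $\Phi\in\mathcal F$. Suppose that the integral on the right is zero, and put $F=\Phi\circ\rho$. Let $\ell\ge0$ be the order of vanishing of $\rho$ at $0$. Differentiating $\ell+1$ times in $\tau$ gives

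$$\rho^{(\ell)}(0)F(\tau)+\int_\tau^1\rho^{(\ell+1)}(t-\tau)F(t)\,\mathrm dt=0$$

almost everywhere. Gronwall's inequality forces $F=0$ almost everywhere, so $\Phi=0$ on $J$ by continuity. Thus restriction to $J$ annihilates the kernel of a single linear functional on $\mathcal F$. ∎

**Claim 2.** *The innovation is stable. If $J$ contains numbers of both signs, then $\nu$ is symmetric.*

*Proof.* The space $\mathcal F$ is invariant under $\Phi\mapsto\Phi(c\,\cdot)$ for every $c\ne0$. Let $H$ be the multiplicative group of those $c$ for which this map is multiplication by a scalar $\chi(c)$.

Since $\nu\ne0$, evaluation at any $v\ne0$ is a nonzero functional on $\mathcal F$. By Claim 1, the evaluations at any two points $v,v_0\in J$ are proportional. Applying this proportionality to all dilates of $\Phi$ shows that $v/v_0\in H$.

The set $J$ contains an interval, so $H\supset(0,\infty)$. The function $\chi$ is multiplicative, and it is continuous because the elements of $\mathcal F$ are. Hence $\chi(c)=c^{\alpha-1}$ for $c>0$, with some real $\alpha$. Writing $\psi(y)=y\varphi(y)$, the identity $\Phi_\varphi(c)=\chi(c)\Phi_\varphi(1)$ becomes

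$$\int\psi(cy)\,\nu(\mathrm dy)=c\,\chi(c)\int\psi(y)\,\nu(\mathrm dy),\qquad c\in H,\ \psi\in C_c(\mathbb R\setminus\{0\}).\tag{11}$$

Thus $|y|^\alpha\nu(\mathrm dy)$ is invariant under positive dilations, which gives (2). As $\nu$ is a nonzero Lévy measure, $0<\alpha<2$. The function $\sigma^2v$ belongs to $\mathcal F$ and must be homogeneous of degree $\alpha-1\ne1$, so $\sigma=0$.

If $J$ contains both signs, then $-1\in H$. In (11) with $c=-1$, the factor $-\chi(-1)$ is positive and has square $1$. Hence $\nu$ is symmetric. ∎

Claim 2 gives (iii) and completes the proof. □

### B. Proof of Theorem 2

*Part (i).* We have $2\le d\le m-1$. Fix $2\le k\le m-1$ and put $\ell=\max\{k,d\}$. Both $\ell$ and $\ell+1$ lie in $[d,m]\cap[k,k+d-1]$. By Lemma 1, the functions $B_\ell$ and $B_{\ell+1}$ vanish outside $[0,m]$ and are independent on $I_k$. Write $B_\ell=\xi(G)$ and $B_{\ell+1}=\eta(G)$, where $\xi$ and $\eta$ are linear forms.

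On each cell where $B_\ell\not\equiv0$, the ratio $R=B_{\ell+1}/B_\ell$ extends to a meromorphic function. Let $\Theta$ consist of the following values:

- the value of $R$ on each such cell where it is constant;
- on each other such cell, the finite values of this extension at the endpoints, and at the zeros of $B_\ell$ and of $R'$ in the cell.

The set $\Theta$ is finite. Since $R$ is nonconstant on $I_k$, the set

$$\mathcal E_k=\{x\in I_k:B_\ell(x)=0\ \text{or}\ R(x)\in\Theta\}$$

is finite too. Let $\mathcal E$ be the union of the sets $\mathcal E_k$ and $\{0,\dots,m\}$. It does not depend on the innovation.

Suppose that $\nu\ne0$ and that the interpolator is linear at some $x\in I_k\setminus\mathcal E_k$, with residual kernel $h$. Because $R(x)\notin\Theta$, the equation $R(u)=R(x)$ has finitely many solutions. Each is simple, lies inside a cell, and satisfies $B_\ell(u)\ne0$.

By compactness of the closed cells, there is an open interval $U\ni R(x)$ whose preimage under $R$ is the disjoint union of the ranges of analytic inverse branches $u_1,\dots,u_N$. We label them so that $u_1(R(x))=x$. After shrinking $U$, these ranges stay away from the integers and from the zeros of $B_\ell$, and those with $i\ge2$ stay away from $x$.

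For a Borel set $E\subset U$, test $M_h=0$ with

$$\varphi(z)=\xi(z)\,\mathrm e^{-\xi(z)^2}\,\mathbb 1_E\big(\eta(z)/\xi(z)\big),$$

taken to be $0$ when $\xi(z)=0$. The function

$$\Psi(v)=v\int y^2\mathrm e^{-y^2v^2}\nu(\mathrm dy)$$

is real-analytic and nonzero on $\mathbb R\setminus\{0\}$. The integral (7) converges absolutely and equals $\int_{R^{-1}(E)}h(u)\Psi(B_\ell(u))\,\mathrm du$. Since $E$ is arbitrary, a change of variables gives

$$\sum_{i=1}^Nh(u_i(\vartheta))\,\Psi\big(B_\ell(u_i(\vartheta))\big)\,|u_i'(\vartheta)|=0\quad\text{for almost all }\vartheta\in U .$$

The kernel $h$ is analytic outside $\mathbb Z\cup\{x\}$, so the terms with $i\ge2$ are analytic on $U$. Solving for the first term shows that $h$ agrees almost everywhere near $x$ with an analytic function.

By (1), $h(u)-\rho(x-u)\mathbb 1_{u<x}$ is analytic near $x$ as well. Hence $\rho(x-u)\mathbb 1_{u<x}$ agrees almost everywhere near $x$ with an analytic function. That function vanishes for $u>x$, so $\rho\equiv0$, a contradiction.

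*Part (ii).* Now $d=n\ge2$. Suppose that $\nu\ne0$ and that the interpolator is linear at $x=k-1+r\in I_k$, where $n+1\le k\le m-n$. Let $h=g_x-a\cdot G$ be the residual kernel.

For $i\in\{k-1,k,k+1\}$, the vector $\mathbf B=(B_i,\dots,B_{i+n-1})$ is defined. On $I_i$, its entries form a basis of $\{\phi(-\cdot):\phi\in\mathcal N\}$. The functions in $\mathcal N$ have no common zero, so $\mathbf B$ is bounded away from $0$ on $I_i$.

For an interval $I\subset I_i$, let $\Pi_I$ be the image of $\mathbb 1_I(u)\,\mathrm du\,\nu(\mathrm dy)$ under $(u,y)\mapsto y\mathbf B(u)$. It is a nonzero Radon measure on $\mathbb R^n\setminus\{0\}$. It gives no mass to any hyperplane through the origin, because nonzero elements of $\mathcal N$ have isolated zeros.

By Lemma 1, the condition $B_i(u)B_{i+n-1}(u)\ne0$ describes $I_i$ up to a null set. This condition can be read from $yG(u)$, so its indicator can be included in a test function. Therefore $M_h=0$ implies

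$$\int_{I_i}\int h(u)\,y\,\varphi(y\mathbf B(u))\,\nu(\mathrm dy)\,\mathrm du=0,\qquad\varphi\in C_c(\mathbb R^n\setminus\{0\}).\tag{12}$$

**Claim 3.** *We have $h(u)=a_{k-1}\rho(k-1-u)$ on $(k-1,x)$ and $h(u)=-a_k\rho(k-u)$ on $(x,k)$. Moreover,*

$$\rho(t+r)=a_k\rho(t+1)+a_{k-1}\rho(t),\qquad t\in\mathbb R.\tag{13}$$

*Proof.* For $i=k\pm1$, we have $h=\xi(\mathbf B)$ on $I_i$ for some linear form $\xi$. Then (12) reads $\xi(z)\Pi_{I_i}(\mathrm dz)=0$, which forces $\xi=0$. So $h$ vanishes on both neighboring cells.

By (1), as $u$ decreases through $k$, $x$, and $k-1$, the analytic expression for $h$ gains the terms $-a_k\rho(k-u)$, $\rho(x-u)$, and $-a_{k-1}\rho(k-1-u)$, in that order. It starts and ends at zero, which gives all three assertions. ∎

**Claim 4.** *We have $a_ka_{k-1}\rho(t)\rho(t-1)>0$ for almost all $t\in(0,1)$. Moreover, there are $\delta\in(0,1)$ and $c\in\mathbb R$ such that $\phi(\cdot+\delta)=c\phi$ for all $\phi\in\mathcal N$.*

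*Proof.* Take $i=k$, and write $\rho(k-u)=\xi(\mathbf B(u))$ and $\rho(k-1-u)=\eta(\mathbf B(u))$ on $I_k$, with nonzero linear forms $\xi$ and $\eta$. By Claim 3, (12) becomes

$$a_k\,\xi(z)\,\Pi_{(x,k)}(\mathrm dz)=a_{k-1}\,\eta(z)\,\Pi_{(k-1,x)}(\mathrm dz).$$

If one coefficient vanished, both would, contrary to (13). The two positive measures are therefore equivalent, and $a_ka_{k-1}\xi\eta>0$ almost everywhere for each of them. This is the first assertion.

Equivalent nonzero measures cannot be carried by disjoint sets. Hence $\mathbf B(u_1)=c\,\mathbf B(u_2)$ for some $k-1<u_1<x<u_2<k$ and some real $c$. Thus $\phi(-u_1)=c\phi(-u_2)$ for all $\phi\in\mathcal N$. Since $\mathcal N$ is translation-invariant, the second assertion holds with $\delta=u_2-u_1$. ∎

By Claim 4, all poles are simple and satisfy $\mathrm e^{p\delta}=c$. They therefore have a common real part $-\kappa$. By (13), they also satisfy $\mathrm e^{pr}=a_k\mathrm e^p+a_{k-1}$. Taking squared moduli gives

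$$\mathrm e^{-2\kappa r}=a_k^2\mathrm e^{-2\kappa}+a_{k-1}^2+2a_ka_{k-1}\Re\,\mathrm e^p .$$

All the numbers $\mathrm e^p$ thus have the same modulus and the same real part. Since they are distinct, $n=2$ and the poles are $-\kappa\pm\mathrm j\omega_0$, with $\omega_0>0$ and $\omega_0\notin\pi\mathbb Z$.

Since $c$ is real, $\omega_0\delta\in\pi\mathbb Z$, and so $\omega_0>\pi$. The function $\rho(t)=C\mathrm e^{-\kappa t}\sin(\omega_0t+\vartheta_0)$ then has a simple zero $t_0\in(0,1)$. But $\rho(t_0-1)\ne0$, because $\omega_0\notin\pi\mathbb Z$. Hence $\rho(t)\rho(t-1)$ changes sign at $t_0$, contradicting Claim 4. □

### C. Proof of Theorem 3

We use the following two-point case of Deny's theorem [17], [18]. Let $0<\theta<1$, and let $t_1,t_2$ be nonzero reals. Suppose that $N\ge0$ is locally integrable and satisfies

$$N(v)=\theta N(v+t_1)+(1-\theta)N(v+t_2),\qquad v\in\mathbb R.$$

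Then $N(v)=\sum_\alpha p_\alpha(v)\mathrm e^{-\alpha v}$ almost everywhere. Here each $p_\alpha$ is nonnegative with periods $t_1$ and $t_2$, and $\alpha$ runs over the real roots of $\theta\mathrm e^{-\alpha t_1}+(1-\theta)\mathrm e^{-\alpha t_2}=1$.

Normalize $\rho(t)=\mathrm e^{-\kappa t}$ and put $\tau=1-r$. In Lemma 4, the choice $A'=\mathrm e^{-\kappa r}$ gives $q_0=0$. Writing $A=\mathrm e^{\kappa\tau}\theta$, we see that linearity at $x$ is equivalent to $\rho(t)(\mathbb 1_{t>\tau}-\theta)$ being null for some $\theta$. This means that

$$\sigma^2\int_0^1(\mathbb 1_{t>\tau}-\theta)\,\mathrm e^{-2\kappa t}\,\mathrm dt=0\tag{14}$$

and that

$$\int_0^1(\mathbb 1_{t>\tau}-\theta)\int\psi(y\mathrm e^{-\kappa t})\,\nu(\mathrm dy)\,\mathrm dt=0,\qquad\psi\in C_c(\mathbb R\setminus\{0\}).$$

The second condition concerns a measure that is finite away from $0$, so it can equivalently be tested on half-lines. It becomes

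$$F(v):=\int_0^1(\mathbb 1_{t>\tau}-\theta)\,N(v+\kappa t)\,\mathrm dt=0,\qquad v\in\mathbb R,\tag{15}$$

for both tails $N(v)=\nu((\mathrm e^v,\infty))$ and $N(v)=\nu((-\infty,-\mathrm e^v))$.

The function $F$ is locally absolutely continuous and tends to $0$ at $+\infty$. Almost everywhere,

$$\kappa F'(v)=\theta N(v)+(1-\theta)N(v+\kappa)-N(v+\kappa\tau).$$

By the right continuity of $N$, (15) is therefore equivalent to

$$N(v)=\theta N(v-\kappa\tau)+(1-\theta)N(v+\kappa r),\qquad v\in\mathbb R.\tag{16}$$

*Necessity.* Apply (15) to a nonzero tail, with $v$ so negative that $N(v+\kappa t)>0$ for all $t\in[0,1]$. This gives $0<\theta<1$. By strict convexity, the equation

$$\theta\mathrm e^{\alpha\kappa\tau}+(1-\theta)\mathrm e^{-\alpha\kappa r}=1\tag{17}$$

has at most one real root besides $0$. Since $N(v)\to0$ as $v\to\infty$, only a positive root can contribute in Deny's theorem. Hence there is one $\alpha>0$, common to both tails, such that $\mathrm e^{\alpha v}N(v)$ has periods $\kappa\tau$ and $\kappa r$. This holds everywhere by right continuity, and it gives (6).

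For a nonzero tail, periodicity and monotonicity show that $\mathrm e^{\alpha v}N(v)$ is bounded below by a positive constant. A Lévy measure satisfies $\int_{-\infty}^0\mathrm e^{2v}N(v)\,\mathrm dv<\infty$, so $\alpha<2$. If $\sigma\ne0$, then (14) says that $2$ is a third root of (17). Hence $\sigma=0$.

*Sufficiency.* Assume (6) and $\sigma=0$, and take

$$\theta=\frac{\mathrm e^{-\alpha\kappa\tau}-\mathrm e^{-\alpha\kappa}}{1-\mathrm e^{-\alpha\kappa}} .$$

Then (17) holds, and so do (16) and (14). The corresponding $A$ and $A'$ are those of (10), so Lemma 4 gives (5).

Finally, if $r$ is irrational, then $\mathbb Z+r\mathbb Z$ is dense. The right-continuous function $\mathrm e^{\alpha v}N(v)$ is then constant for each tail, which is (2). □

## VII. Examples

**Linear interpolators in every order.** The function $\rho(t)=\mathrm e^{-\kappa t}\sin^{n-1}(\pi t)$ corresponds to the simple poles $-\kappa+\mathrm j\pi(n-1-2i)$, $0\le i<n$. It vanishes to order $n-1$ at $0$, so $Q$ is constant. This AR($n$) filter is resonant and $\rho>0$ on $(0,1)$. Every stable innovation satisfying (3), whatever its skewness, gives a linear interpolator.

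**The oscillator.** Consider $s''+\omega_0^2s=w$ with $\omega_0>0$, started at rest. Let $m\ge3$, and let $w$ be non-Gaussian and satisfy (3).

- If $\omega_0=\pi$, the interpolator is linear everywhere exactly for stable innovations. For $\alpha=1$, (4) is the raised cosine $K_1(x)=\cos^2(\pi x/2)$ on $[-1,1]$.
- If $\omega_0\in\{2\pi,3\pi,\dots\}$, it is linear everywhere exactly for stable innovations with symmetric Lévy measure.
- If $\omega_0\notin\pi\mathbb Z$, it is nonlinear at every non-integer point of $(2,m-2)$.

**Linearity on a finer grid only.** For an AR(1) process with $\kappa\ne0$, take $\sigma=0$ and

$$\nu=\sum_{i\in\mathbb Z}\mathrm e^{-\alpha\kappa i/q}\,\delta_{\mathrm e^{\kappa i/q}},$$

where $q$ is a positive integer and $0<\alpha<2$. By Theorem 3, the interpolator is linear exactly at the multiples of $1/q$. Bayesian upsampling by the factor $q$ is therefore linear, although the innovation is not stable.

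## VIII. Conclusion

Under the moment condition (3), we classified the continuous-time ARMA processes whose Bayesian interpolator from at least $n+2$ uniform samples is linear. Beyond Gaussian and Lévy processes, linearity requires both a stable innovation and a resonant filter. The stable regime of [1] thus depends on a property that is automatic in order one and exceptional in higher orders.

We have not determined whether the finite set in Theorem 2(i) can contain a non-sample point of linearity for an aliased filter. For $n\ge2$, we have also not treated innovations that violate (3) but still admit a posterior mean.

## Appendix A: Proof of Lemma 2

(i) We use the classical sublevel estimate [19, Sec. 2]: if $i\ge1$ and $|\phi^{(i)}|\ge\delta$ on an interval, then the subset of that interval where $|\phi-c|\le\epsilon$ has measure at most $C_i(\epsilon/\delta)^{1/i}$.

Normalize $\|\phi'\|=1$. Since $\phi'\in\mathcal N$, uniqueness for the differential equation shows that $\phi',\dots,\phi^{(n)}$ have no common zero. By compactness of $[0,1]$ and of the unit sphere of $\mathcal N$, there are constants $\delta,C>0$, independent of $\phi$, with

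$$\max_{1\le i\le n}|\phi^{(i)}(t)|\ge2\delta,\qquad\max_{1\le i\le n+1}|\phi^{(i)}(t)|\le C,\qquad t\in[0,1].$$

We can therefore divide $[0,1]$ into a fixed number of intervals, on each of which $|\phi^{(i)}|\ge\delta$ for some $1\le i\le n$. For $\epsilon\le1$, the set where $|\phi-c|\le\epsilon$ has measure at most $C'\epsilon^{1/n}$. Its measure is always at most $1$. Undoing the normalization proves (i).

(ii) If $P(z)=z$, the assertion is immediate from (3). Otherwise $\rho$ is nonconstant. Fix $|y|>1$ and integrate in $u$.

On $(0,m)$ we have $g_m(u)=\rho_-(m-u)$ and $g_0(u)=-\rho_+(-u)$. At least one of these is nonconstant. Since $h$ is bounded, applying (i) to that coordinate on each cell bounds the contribution of $(0,m)$ by $C|y|^{1-1/n}$, uniformly in $z$. This settles the case of a start at rest.

In the stationary setting, consider $u=-\ell-t$, with $\ell\ge0$ an integer and $0<t<1$. If $\rho_-=0$, then $h$ vanishes there. Otherwise put $\phi_\ell=\rho_-(\cdot+\ell)$, so that $g_x(u)=\phi_\ell(x+t)$.

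Since $P(0)\ne0$, the map $\phi\mapsto\|\phi'\|$ is a norm on $\mathcal N$. By equivalence of norms, $|h(u)|\le C\|\phi_\ell'\|$. By (i), applied to the coordinate $g_0$, this cell contributes at most

$$C\min\{v_\ell,v_\ell^{1-1/n}\},\qquad v_\ell=|y|\,\|\phi_\ell'\|\le C|y|\mathrm e^{-c\ell},$$

for some $c>0$. The sum over $\ell$ is at most $C|y|^{1-1/n}$ if $n\ge2$, and at most $C(1+\log|y|)$ if $n=1$.

The half-line $u>m$ is treated in the same way, using $\rho_+$ and $g_m$. Integrating in $y$ and using (3) completes the proof. ∎

## Appendix B: Proof of Remark 1

Take $\rho(t)=\sin^{n-1}(\pi t)$ with $n\ge3$ odd, start at rest, and let $m\ge2$. Let $w$ be the derivative of a driftless $\alpha$-stable subordinator. The function $\rho$ is nonnegative and has period $1$. For $0<r<1$, we have

$$s(1+r)\ge Z:=\langle\rho(1+r-\cdot)\mathbb 1_{(0,1)},w\rangle .$$

The Mecke formula and the scaling of $\nu$ give, for every Borel set $E$,

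$$\mathbb E\{Z\,\mathbb 1_E(s[1])\}=\int_0^1\rho(t+r)\rho(t)^{\alpha-1}\mathrm dt\ \int_0^\infty y\,\mathbb P\{s[1]+y\in E\}\,\nu(\mathrm dy).$$

The same identity holds at $r=0$, where $Z=s[1]>0$ almost surely. It shows that the second factor is positive whenever $\mathbb P\{s[1]\in E\}>0$. For $0<r<1$, the first factor is infinite if $(n-1)(1-\alpha)\ge1$. Hence $\mathbb E\{Z\mid s[1]\}=\infty$ almost surely.

The increments $s[k]-s[k-1]$, $k\ge2$, are independent of $(Z,s[1])$. Therefore $\hat s(1+r)=\infty$ almost surely. ∎
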